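# Estimating the Parameter of a Biased Coin from a Random Number of Tosses. A Least Favorable Prior on a Cantor Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimax estimation of the bias of a coin under absolute error, as a game between the maker of the coin and the statistician. For a fixed number of tosses, the maker's optimal strategy is a mixture of finitely many coins. We show that if the number of tosses is random and unbounded, has finite mean, and is not too likely to be zero, then every optimal strategy is a singular continuous distribution on a Cantor set, apart from possible atoms at 0 and 1. All optimal strategies share the same Cantor set. For a Poisson or geometric number of tosses this set has dimension zero, the optimal estimates have a purely atomic limiting distribution, and every minimax estimator is inconsistent for almost every coin.

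## 1. Introduction

A coin with unknown probability $p$ of heads is tossed $n$ times. On seeing $k$ heads we guess that $p=a_k$, and we pay $|p-a_k|$. Benko, Coroian, Dragnev and Orive [2] studied this problem as a game in which Player I makes the coin and Player II chooses the *nodes* $a_k$. They proved that the optimal expected loss reaches its maximum between any two consecutive nodes, and never at a node. They also proved that the optimal nodes become uniformly distributed as $n\to\infty$. The optimal strategy of Player I, or *least favorable prior*, is a finite mixture: it uses three coins for $n=1$ and four for $n=2$.

We ask what becomes of this strategy when the number of tosses is itself random. Let $N$ be a random variable whose law $w_n=P(N=n)$, $n\ge0$, is known and does not depend on the coin. Put $S=\{n:w_n>0\}$. Player II sees the number $n$ of tosses and the number $k$ of heads, so an estimator is an array $A=(a_{kn})$ of nodes in $[0,1]$, with $n\in S$ and $0\le k\le n$. Its *penalty function* is
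$$
D(A;p)=\sum_{n\in S}w_n\sum_{k=0}^n b_{kn}(p)\,|p-a_{kn}|,\qquad b_{kn}(p)=\binom nk p^k(1-p)^{n-k}. \tag{1.1}
$$
A Poisson law describes tosses that arrive at random during a fixed time. The geometric law $w_n=(1-\gamma)\gamma^n$ describes a player who revises the guess after every toss and discounts the losses. We assume throughout that
$$
N\text{ is unbounded},\qquad EN<\infty, \tag{1.2}
$$
and that
$$
\sum_{n\ge1}2^{-n}w_n>\frac{w_0}{2}. \tag{1.3}
$$
Condition (1.3) only excludes a degenerate game (see Example 2.4), and it is automatic if the coin is always tossed at least once. It holds for the Poisson law with mean $\lambda>2\log(3/2)\approx0.811$ and for the geometric law with $\gamma>2/3$.

The answer is that Player I can use neither a discrete distribution nor a density. *On $(0,1)$, every least favorable prior is a nonzero singular continuous measure whose support is a Cantor set.* This has a consequence for Player II, whose optimal estimates approach the Cantor set, rather than the true value of $p$, when $n$ is large.

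It is useful to compare this with the familiar situations. For squared error and fixed $n$, Hodges and Lehmann [9] found a minimax estimator with constant risk and a least favorable Beta prior. When the risk is analytic and nonconstant on a compact interval, a least favorable prior has finite support, by an argument going back at least to Ghosh [4]. Random sample sizes were considered for squared error by He [8] and Amrhein [1], who showed that the fixed-sample minimax rule need not remain minimax. For absolute error, [7] and [11] estimate the size of the minimax risk.

Singular optimal strategies are known in Game Theory. Gross [6] constructed a rational payoff on the unit square for which the Cantor distribution is the only optimal strategy. That payoff was designed for the purpose, and we know of no earlier standard estimation problem in which such a strategy is forced. The function (1.1) has infinitely many corners, and in this it resembles Takagi's function, whose maxima form a Cantor set (Kahane [10]). Here, however, the corners are not given in advance, and there is no self-similarity to exploit.

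Section 2 sets up the equilibrium and produces the Cantor set (Theorem 2.3). Section 3 proves that the prior is singular (Theorem 3.1). These are the main results. The size of the Cantor set is estimated in Section 4, and the limiting distribution of the nodes is found in Section 5. The last section collects some open questions.

## 2. The Nash-equilibrium and the Cantor set

The estimators form a compact metrizable cube in the product topology. The function $D$ is jointly continuous, and it is convex in $A$. By Glicksberg's theorem [5], a game with continuous payoff on compact metric strategy spaces has an equilibrium in mixed strategies. As in [2, Section 4], convexity allows Player II to replace a mixed strategy by its mean. Thus
$$
V:=\min_A\max_pD(A;p)=\max_\mu\min_A\int D(A;p)\,d\mu(p), \tag{2.1}
$$
where $\mu$ runs over the probability measures on $[0,1]$.

From now on, $A$ is *any* minimax estimator and $\mu$ is *any* least favorable prior. We write
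$$
f(p)=D(A;p),\qquad M=\{p\in[0,1]:f(p)=V\},
$$
and denote by $K\subset[0,1]$ the closed support of the restriction of $\mu$ to $(0,1)$. The letters $c,C$ denote positive constants that may change from line to line, and limits in $n$ are taken along $S$.

By (2.1), $\int f\,d\mu=V$. Hence $\operatorname{supp}\mu\subset M$, and each $a_{kn}$ minimizes $a\mapsto\int|p-a|b_{kn}(p)\,d\mu(p)$. In other words, $a_{kn}$ is a median of the unnormalized posterior $b_{kn}\,d\mu$: neither $[0,a_{kn})$ nor $(a_{kn},1]$ carries more than half of its mass.

We shall compare $f$ with the smooth functions obtained by freezing the signs in (1.1). For an array $\sigma$ with entries in $[-1,1]$, put
$$
F_\sigma(z)=\sum_{n\in S}w_n\sum_{k=0}^n\sigma_{kn}\,g_{kn}(z),\qquad g_{kn}(z)=b_{kn}(z)(z-a_{kn}). \tag{2.2}
$$
Then $F_\sigma\le f\le V$ on $[0,1]$. We write $F_x$ for the choice $\sigma_{kn}=\operatorname{sgn}(x-a_{kn})$, with $\operatorname{sgn}0=0$, so that $F_x(x)=f(x)$. If $x$ is not a node and $z\in[0,1]$, then
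$$
V-F_x(z)\ \ge\ f(z)-F_x(z)=2\sum_{a_{kn}\text{ between }x\text{ and }z}w_nb_{kn}(z)\,|z-a_{kn}|. \tag{2.3}
$$

Let $0<x<1$ and $z\in\mathbb C$. Adding the inequality $|z|\le(|z|^2+x^2)/(2x)$ to its analogue for $1-z$ and $1-x$, we get
$$
\sum_k|b_{kn}(z)|=(|z|+|1-z|)^n\le\Big(1+\frac{|z-x|^2}{2x(1-x)}\Big)^n. \tag{2.4}
$$
Cauchy's estimates on discs of radius $(n+1)^{-1/2}$ now give, for each compact interval $I\subset(0,1)$,
$$
\sum_k|g_{kn}^{(r)}(x)|\le C_{r,I}\,(n+1)^{r/2},\qquad x\in I. \tag{2.5}
$$
Since $EN<\infty$, every $F_\sigma$ belongs to $C^2(0,1)$, and $F_\sigma''$ is bounded on $I$ uniformly in $\sigma$.

Part (ii) of the next lemma extends the observation of [2, Section 2] that a node is never a maximum point.

**Lemma 2.1.**

(i) *$\mu((0,1))>0$.*

(ii) *No node in $(0,1)$ belongs to $M$.*

(iii) *If $0<k<n$, then $0<a_{kn}<1$ and*
$$
\int\operatorname{sgn}(p-a_{kn})\,b_{kn}(p)\,d\mu(p)=0. \tag{2.6}
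$$
*If $0<k<n-1$, then $a_{kn}<a_{k+1,n}$ and $\mu((a_{kn},a_{k+1,n}))>0$.*

*Proof.* (i) Suppose that $\mu$ is carried by $\{0,1\}$. The estimator that guesses $1/2$ when $n=0$ and $k/n$ otherwise has average penalty $w_0/2$, so $V\le w_0/2$. On the other hand,
$$
f(0)+f(1)=w_0+\sum_{n\ge1}w_n(a_{0n}+1-a_{nn}).
$$
This forces $a_{0n}=0$ and $a_{nn}=1$ for all $n\ge1$ in $S$. But then $f(1/2)\ge\sum_{n\ge1}2^{-n}w_n>V$ by (1.3), a contradiction.

(ii) Suppose that $x=a_{kn}\in M\cap(0,1)$. Both functions $F_x\pm w_ng_{kn}$ are of the form (2.2), so they are at most $V$, and both equal $V$ at $x$. Their derivatives therefore vanish at $x$. This is impossible, because $g_{kn}'(x)=b_{kn}(x)>0$.

(iii) For $0<k<n$, the measure $b_{kn}\,d\mu$ is nonzero and is carried by $(0,1)$. Its median $a_{kn}$ thus lies in $(0,1)$, and by (ii) it is not an atom. This gives (2.6). If $k<n-1$, the ratio $h=b_{k+1,n}/b_{kn}$ is strictly increasing on $(0,1)$, and (2.6) yields
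$$
\int\operatorname{sgn}(p-a_{kn})\,b_{k+1,n}\,d\mu=\int_{(0,1)}|h(p)-h(a_{kn})|\,b_{kn}\,d\mu>0 .
$$
Comparison with (2.6) for $k+1$ proves the last assertion. $\square$

To locate the nodes, let $\phi_\xi(p)=p^\xi(1-p)^{1-\xi}$ for $0<\xi<1$. Denote by $\Pi(\xi)$ the point of $K$ at which $\phi_\xi$ is largest, whenever this point is unique. By Lemma 2.1(i) the maximum is positive, so $0<\Pi(\xi)<1$.

The function $\phi_\xi$ increases strictly on $[0,\xi]$ and decreases strictly on $[\xi,1]$. Hence $\Pi(\xi)=\xi$ for $\xi\in K$. For other $\xi$, the only candidates are the nearest points of $K$ on either side, and they tie for at most one $\xi$ in each complementary interval. Thus $\Pi$ is defined outside a countable set. The following lemma is an elementary case of the concentration of posteriors studied by Berk [3].

**Lemma 2.2.** *If $n\to\infty$, $k/n\to\xi\in(0,1)$, and $\Pi(\xi)$ is defined, then $a_{kn}\to\Pi(\xi)$.*

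*Proof.* For large $n$, the posterior is proportional to $\phi_{k/n}^n\,d\mu$ and is carried by $K$. Moreover, $\phi_{k/n}\to\phi_\xi$ uniformly. Let $L=\max_K\phi_\xi$, and let $U$ be an open interval containing $\Pi(\xi)$. Choose $0<\eta<L/4$ such that $\phi_\xi\le L-4\eta$ on $K\setminus U$. The set $\{\phi_\xi>L-\eta\}$ has positive $\mu$-measure. So, for large $n$, the posterior probability of the complement of $U$ is at most $C\big((L-3\eta)/(L-2\eta)\big)^n$. Once this is below $1/2$, the median lies in $U$. $\square$

We also recall that, for $\xi=k/n$,
$$
\exp\Big(-\frac{n(p-\xi)^2}{p(1-p)}\Big)\ \le\ \ell_{kn}(p):=\frac{b_{kn}(p)}{b_{kn}(\xi)}\ \le\ e^{-2n(p-\xi)^2}. \tag{2.7}
$$
These are the $\chi^2$ bound and Pinsker's inequality for the relative entropy. Together with Stirling's formula, they show that $b_{kn}(p)$ is of exact order $n^{-1/2}$ when $p$ stays in a compact subset of $(0,1)$ and $|p-k/n|=O(n^{-1/2})$.

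**Theorem 2.3.** *The prior $\mu$ has no atoms in $(0,1)$, and $K$ is a Cantor set, that is, a nonempty compact set with no isolated points and empty interior.*

*Proof.* Suppose that $x\in(0,1)$ is an atom, and take $k=\lfloor nx\rfloor$. By (2.7), the functions $\ell_{kn}\le1$ converge pointwise to the indicator of $\{x\}$. By dominated convergence, the posterior probability of $\{x\}$ tends to 1. Hence $a_{kn}=x\in M$ for large $n$, contrary to Lemma 2.1(ii).

So $K$ is the support of a nonzero measure without atoms. It is therefore nonempty and has no isolated points. If $K$ contained a neighborhood of some $\xi\in(0,1)$, then Lemma 2.2 would put nodes in this neighborhood. They would belong to $M$, again contrary to Lemma 2.1(ii). $\square$

By Lemma 2.1(iii), the equimax property of [2] survives in a strong form: for $0<k<n-1$, the function $f$ has uncountably many absolute maxima between $a_{kn}$ and $a_{k+1,n}$.

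**Example 2.4. A coin that is seldom tossed.** Some condition like (1.3) is necessary. Suppose that $w_0\ge2/3$, and consider the estimator that guesses $1/2$ when $n=0$ and $k/n$ otherwise. By convexity, $\sum_kb_{kn}(p)|p-k/n|\le2p(1-p)$ for $n\ge1$. So its penalty is at most
$$
w_0\,|p-\tfrac12|+2(1-w_0)p(1-p),
$$
which is less than $w_0/2$ for $0<p<1$. Since $D(A;0)+D(A;1)\ge w_0$ for every $A$, this estimator is minimax, and every least favorable prior is carried by $\{0,1\}$.

Condition (1.3) is used only in Lemma 2.1(i). Thus, under (1.2) alone, a least favorable prior is either carried by $\{0,1\}$ or satisfies Theorems 2.3 and 3.1.

## 3. The singularity of the least favorable prior

A Cantor set may have positive length, so Theorem 2.3 does not exclude a density. In this section we exclude it, with no further assumption on $N$.

**Theorem 3.1.** *Every least favorable prior is singular with respect to Lebesgue measure.*

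The proof rests on two lemmas. The first says that, for almost every $x\in M$, the function $F_x$ is as flat at $x$ as the moments of $N$ allow. The second says that a positive density at $x$ produces nodes very close to $x$. By (2.3), the two statements are compatible only if these nodes have very small weights, and this will force $N$ to be bounded.

Whenever the series converges absolutely, put
$$
c_r(x)=\frac1{r!}\sum_{n\in S}w_n\sum_k\operatorname{sgn}(x-a_{kn})\,g_{kn}^{(r)}(x).
$$
In particular, $c_0=f$.

**Lemma 3.2.** *If $R$ is a positive integer and $EN^{R/2}<\infty$, then $c_1(x)=\dots=c_R(x)=0$ for Lebesgue-almost every $x\in M$.*

*Proof.* Fix a compact interval $I\subset(0,1)$ and a point $x_0\in I$. The total variation on $I$ of $\operatorname{sgn}(x-a_{kn})g_{kn}^{(r)}(x)$ is at most
$$
\int_I|g_{kn}^{(r+1)}|+2\max_I|g_{kn}^{(r)}|\ \le\ 3\int_I|g_{kn}^{(r+1)}|+2|g_{kn}^{(r)}(x_0)|.
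$$
By (2.5), for $r<R$ the terms of the series for $c_r$ have summable variations. By Fubini's differentiation theorem, such a series may be differentiated term by term almost everywhere. Hence $c_r'=(r+1)c_{r+1}$ almost everywhere on $I$.

If a function is constant on a set, its derivative vanishes at every non-isolated point of that set where it exists. Since $c_0=V$ on $M$, the lemma follows by induction on $r$. $\square$

Call $x\in(0,1)$ *regular* if the distribution function of $\mu$ has a finite positive derivative at $x$. A regular point belongs to $K\subset M$, so it is not a node.

**Lemma 3.3.** *Let $x$ be regular. There are constants $C$ and $B$, depending on $x$, with the following properties.*

(i) *For all $n\ge1$ in $S$ and all $k$, we have $|a_{kn}-x|\le C(|k/n-x|+n^{-1/2})$.*

(ii) *For every large $n\in S$, there is a $k$ with $|k-nx|\le2\sqrt n$ and $x<a_{kn}\le x+B/n$.*

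*Proof.* By regularity,
$$
c|J|\le\mu(J)\le C|J|\quad\text{for every interval }J\subset[0,1]\text{ containing }x. \tag{3.1}
$$
Splitting $[0,1]$ according to the integer part of $\sqrt n\,|p-x|$, we deduce that, for each $\alpha>0$,
$$
\int|p-x|^je^{-\alpha n(p-x)^2}d\mu(p)\le C_\alpha n^{-(j+1)/2},\qquad j=0,1. \tag{3.2}
$$

(i) Put $\rho=|k/n-x|+n^{-1/2}$. Integrating the lower bound in (2.7) over $[x,\,x+(1-x)/(2\sqrt n)]$ gives
$$
\int\ell_{kn}\,d\mu\ge c\,n^{-1/2}e^{-Cn\rho^2}.
$$
If $L\ge2$ and $|p-x|\ge L\rho$, then $|p-k/n|\ge|p-x|/2$, and so $\ell_{kn}(p)\le e^{-n(p-x)^2/2}$. By (3.2),
$$
\int_{|p-x|\ge L\rho}\ell_{kn}\,d\mu\le Cn^{-1/2}e^{-L^2n\rho^2/4}.
$$
Since $n\rho^2\ge1$, a large $L$, independent of $k$ and $n$, makes the second integral less than half of the first. The median then lies within $L\rho$ of $x$.

(ii) We begin with the usual Bernstein–von Mises argument. Let $k_\pm=\lfloor nx\pm\sqrt n\rfloor$, and use the variable $u=\sqrt n(p-x)$. In this variable, $\sqrt n\,\mu$ converges vaguely to a positive multiple of Lebesgue measure. The functions $\ell_{k_\pm n}$ converge locally uniformly to $\exp\big(-(u\mp1)^2/(2x(1-x))\big)$. They are bounded by $Ce^{-u^2}$, so their tails are uniformly small by (3.2). The posterior law of $u$ therefore tends to a normal law with mean $\pm1$, and
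$$
\sqrt n\,(a_{k_\pm n}-x)\to\pm1 .
$$
Hence, for large $n$, there is a $k$ with $k_-\le k<k_+$ such that $J=(a_{kn},a_{k+1,n})$ contains $x$. As the nodes are ordered, $J$ lies within $2n^{-1/2}$ of $x$.

Put $v=\ell_{k,n-1}$, which is a multiple of $p^k(1-p)^{n-1-k}$. Equations (2.6) for $k$ and $k+1$ read
$$
\int\operatorname{sgn}(p-a_{kn})(1-p)v\,d\mu=0,\qquad\int\operatorname{sgn}(p-a_{k+1,n})\,p\,v\,d\mu=0 .
$$
Subtracting $x$ times the first from $1-x$ times the second, we obtain
$$
\int_J\big(p(1-x)+x(1-p)\big)v\,d\mu=\int_{[0,1]\setminus J}|p-x|\,v\,d\mu .
$$
By (2.7), $v\ge c$ on $J$, and $v(p)\le Ce^{-n(p-x)^2/2}$ everywhere. So the left side is at least $c|J|$ by (3.1), and the right side is at most $C/n$ by (3.2). Thus $|J|\le B/n$, and the index $k+1$ has the required properties. $\square$

**Proof of Theorem 3.1.** Suppose that $\mu$ is not singular. Then the regular points have positive Lebesgue measure. Fix a regular point $x$ at which the conclusion of Lemma 3.2 holds for every $R$ with $EN^{R/2}<\infty$. The constants below may depend on $x$, but not on $n,r,R,s,t$ or $z$.

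*A lower bound for $V-F_x$.* Let $t$ be large and put $z=x+2B/t$. For each $n\in S$ with $t\le n<2t$, the node in Lemma 3.3(ii) lies between $x$ and $z$ and satisfies $z-a_{kn}\ge B/t$. Also $|k-nz|\le2\sqrt n+4B$, so $b_{kn}(z)\ge ct^{-1/2}$. By (2.3), there is a $t_0$ such that
$$
V-F_x(x+2B/t)\ge c\,t^{-3/2}P(t\le N<2t),\qquad t\ge t_0. \tag{3.3}
$$

*An upper bound for $V-F_x$.* Write $F_x=\sum w_nQ_n$, where
$$
Q_n(z)=\sum_k\operatorname{sgn}(x-a_{kn})g_{kn}(z)=\sum_rc_{rn}(z-x)^r .
$$
Let $n\ge1$. Lemma 3.3(i) and the formula for the binomial variance give
$$
\sum_kb_{kn}(q)\,|a_{kn}-x|\le C(|q-x|+n^{-1/2}),\qquad q\in[0,1]. \tag{3.4}
$$
In particular, $|Q_n(z)|\le C(|z-x|+n^{-1/2})$ for $z\in[0,1]$.

For complex $z$, put $\kappa=|z|+|1-z|\ge1$ and $q=|z|/\kappa$. Then $|b_{kn}(z)|=\kappa^nb_{kn}(q)$, and
$$
|q-x|=\kappa^{-1}\big|(1-x)(|z|-x)-x(|1-z|-(1-x))\big|\le|z-x| .
$$
So (2.4) and (3.4) show that $|Q_n|\le Cn^{-1/2}$ on the disc $|z-x|\le n^{-1/2}$. By Cauchy's estimates, $|c_{rn}|\le Cn^{(r-1)/2}$ for all $r$.

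Now let $z\in[0,1]$ and $y=2\sqrt n\,|z-x|$, so that $|c_{rn}(z-x)^r|\le Cn^{-1/2}2^{-r}y^r$. For every $R\ge1$,
$$
\Big|Q_n(z)-\sum_{r\le R}c_{rn}(z-x)^r\Big|\le Cn^{-1/2}\min(y^R,y^{R+1}).
$$
Indeed, for $y\le1$ we sum the remaining terms, and for $y\ge1$ we bound $Q_n(z)$ and the partial sum separately. For $n=0$ the left side is zero, because $Q_0$ is linear.

Let $s\ge1$ satisfy $EN^s<\infty$, and take $R=\lceil2s\rceil$. Then $R\le2s+1\le R+1$, so the minimum is at most $y^{2s+1}$. Also, the series $c_r=\sum_nw_nc_{rn}$ converge absolutely for $r\le R$. Summing over $n$, we get
$$
\Big|F_x(z)-V-\sum_{r=1}^Rc_r(z-x)^r\Big|\le C\,(2|z-x|)^{2s+1}EN^s. \tag{3.5}
$$
If $2s$ is an integer, then $c_1=\dots=c_R=0$ by the choice of $x$. The same is true for $s=5/4$. In that case $R=3$ and $c_1=c_2=0$, so
$$
F_x(z)=V+c_3(z-x)^3+O(|z-x|^{7/2}),
$$
and $c_3=0$ because $F_x\le V$ on both sides of $x$.

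*The contradiction.* Let $s\in\{1,\frac54,\frac32,2,\frac52,3,\dots\}$ satisfy $EN^s<\infty$. Combining (3.3) and (3.5), we find
$$
P(t\le N<2t)\le C\,(4B)^{2s}\,t^{1/2-2s}\,EN^s,\qquad t\ge t_0. \tag{3.6}
$$
Summation over dyadic values of $t$ shows that $EN^{s'}<\infty$ for $0<s'<2s-1/2$. This range contains the next member of the list. Starting from $EN<\infty$, we conclude that all moments of $N$ are finite.

Finally, put $T=\max(t_0,64B^2)$. For every integer $s\ge2$, inequality (3.6) gives
$$
EN^s\le T^s+\sum_{i\ge0}(2^{i+1}T)^sP(2^iT\le N<2^{i+1}T)\le T^s+C\sqrt T\,\Big(\frac{32B^2}{T}\Big)^sEN^s .
$$
Since $32B^2/T\le1/2$, it follows that $EN^s\le2T^s$ for all large $s$. Hence $N\le T$ almost surely, contrary to (1.2). $\square$

## 4. The size of the Cantor set

Let $\mathcal N(\varepsilon)$ be the least number of intervals of length $\varepsilon$ that cover $K$. The lower bounds for $\mathcal N$ will come from a quantitative form of Lemma 2.1(ii).

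**Lemma 4.1.** *For each $\delta>0$ there is a $c>0$ such that every node $a=a_{kn}\in[\delta,1-\delta]$ with $n\ge1$ satisfies $\operatorname{dist}(a,M)\ge c\,w_nb_{kn}(a)$.*

*Proof.* Let $x\in M$ be nearest to $a$, and put $d=|x-a|>0$. Since $w_n\le EN/n$, we may assume that $d\le\delta/(2n)$. Then $x$ and $z=2a-x$ lie in $[\delta/2,1-\delta/2]$, and
$$
b_{kn}(z)\ge(1-d/\delta)^nb_{kn}(a)\ge\tfrac12b_{kn}(a).
$$
The function $F_x$ attains its maximum $V$ at $x$. Its second derivative is bounded on that interval, uniformly in $x$. Therefore (2.3) gives $w_nb_{kn}(a)\,d\le V-F_x(z)\le Cd^2$. $\square$

**Theorem 4.2.**

(i) *If $E\tau^N<\infty$ for some $\tau>1$, then there are $C,\theta>0$ such that*
$$
\mathcal N\big(C\,P(N>n)^\theta\big)\le Cn^2,\qquad n\ge1 .
$$
*In particular, $\mathcal N(\varepsilon)=O(\log^2(1/\varepsilon))$, so $K$ has box dimension and Hausdorff dimension zero.*

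(ii) *With or without this moment condition, there is a $c>0$ such that, for all large $n\in S$,*
$$
\mathcal N(c^nw_n)\ge cn\qquad\text{and}\qquad\mathcal N(c\,w_n/\sqrt n)\ge c\sqrt n .
$$

*Proof.* (i) The series (2.2) converges uniformly in $\sigma$ and in $z\in\Omega=\{|z|+|1-z|<\tau\}$. So the functions $G_\sigma=V-F_\sigma$ form a compact family of bounded holomorphic functions on $\Omega$. None of them vanishes identically, for otherwise $f\equiv V$, contrary to Lemma 2.1(ii) and (iii).

Given $\sigma$, choose an ellipse $|z|+|1-z|=\tau'$, with $1<\tau'<\tau$, on which $G_\sigma$ has no zero. All members $G$ of the family that are close to $G_\sigma$ are uniformly bounded away from zero on this ellipse. By Rouché's theorem, they have the same number of zeros $z_i$ inside it. The minimum modulus principle, applied to $G(z)/\prod(z-z_i)$, gives $|G(x)|\ge c\prod|x-z_i|$ on $[0,1]$. By compactness, there are therefore $d\ge1$ and $C$ such that, for every $\sigma$ and every $0<\eta\le1$, the set
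$$
\{x\in[0,1]:|G_\sigma(x)|\le\eta\} \tag{4.1}
$$
is covered by $d$ intervals of length $C\eta^{1/d}$.

The nodes $a_{km}$ with $m\le n$ divide $[0,1]$ into $O(n^2)$ closed intervals. Let $J$ be one of them. For $m\le n$, let $\sigma_{km}$ be the sign of $p-a_{km}$ in the interior of $J$, and for $m>n$ let $\sigma_{km}=0$. Then $|f-F_\sigma|\le P(N>n)$ on $J$. Hence $M\cap J$ is contained in the set (4.1) with $\eta=P(N>n)$. This proves the first assertion, with $\theta=1/d$. The second follows from $P(N>n)\le C\tau^{-n}$.

(ii) Fix $n$, and suppose that $m$ of the nodes $a_{kn}$, $0<k<n$, are at distance at least $\varepsilon$ from $K$. By Lemma 2.1(iii), we can choose a point of $K$ between any two consecutive ones. These points are at least $2\varepsilon$ apart, so $\mathcal N(\varepsilon)\ge m-1$.

By Lemma 2.2 and the ordering of the nodes, there is a $\delta>0$ such that $a_{kn}\in[\delta,1-\delta]$ for $n/3\le k\le2n/3$ and large $n$. For these nodes $b_{kn}(a_{kn})\ge\delta^n$, and Lemma 4.1 gives the first bound.

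For the second bound, draw $p$ from $\mu$, and let $X$ be the number of heads in $n$ tosses. Since the nodes are posterior medians,
$$
E|a_{Xn}-p|\le E|X/n-p|\le\frac1{2\sqrt n},
$$
and so $E|a_{Xn}-X/n|\le n^{-1/2}$. Choose $\delta>0$ such that $3\eta:=\mu([3\delta,1-3\delta])>0$. By the law of large numbers and Markov's inequality, for large $n$ the event
$$
X/n\in[2\delta,1-2\delta],\qquad|a_{Xn}-X/n|\le\frac1{\eta\sqrt n}
$$
has probability at least $\eta$. Each value of $X$ in this event has probability at most $C/\sqrt n$, so there are at least $c\sqrt n$ such values $k$. For each of them, $a_{kn}\in[\delta,1-\delta]$ and $b_{kn}(a_{kn})\ge c/\sqrt n$. Lemma 4.1 completes the proof. $\square$

**Example 4.3. Geometric, Poisson and power laws.** For a geometric or Poisson number of tosses, Theorem 4.2 gives
$$
cL(\varepsilon)\le\mathcal N(\varepsilon)\le CL(\varepsilon)^2
$$
for small $\varepsilon$. Here $L(\varepsilon)=\log(1/\varepsilon)$ in the geometric case, and $L(\varepsilon)=\log(1/\varepsilon)/\log\log(1/\varepsilon)$ in the Poisson case. If instead $w_n$ is of exact order $n^{-\beta}$, with $\beta>2$, then the lower box dimension of $K$ is at least $1/(2\beta+1)$. So the moment condition in part (i) cannot simply be dropped.

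## 5. The asymptotic behavior of the nodes

For a fixed number of tosses, the limiting distribution of the minimax nodes is uniform [2, Section 3]. We now find its counterpart for (1.1).

Put $p_-=\min K$ and $p_+=\max K$. By a *gap* we mean a component $(u,v)$ of $[p_-,p_+]\setminus K$. Since $K$ has no isolated points, $0<u<v<1$. Let
$$
\xi_{uv}=\log\frac{1-u}{1-v}\Big/\log\frac{v(1-u)}{u(1-v)}\ \in(u,v)
$$
be the solution of $\phi_\xi(u)=\phi_\xi(v)$.

**Theorem 5.1.** *As $n\to\infty$ in $S$, the normalized counting measures $\frac1{n+1}\sum_{k=0}^n\delta_{a_{kn}}$ converge weakly to*
$$
\nu=dx|_K+p_-\delta_{p_-}+(1-p_+)\delta_{p_+}+\sum_{\text{gaps }(u,v)}\big[(\xi_{uv}-u)\delta_u+(v-\xi_{uv})\delta_v\big].
$$
*The set $K$ is the same for all least favorable priors and is symmetric about $1/2$. The measure $\nu$ is the same for all minimax estimators. It is purely atomic if $E\tau^N<\infty$ for some $\tau>1$.*

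*Proof.* For a continuous function $h$, Lemma 2.2 and dominated convergence give
$$
\frac1{n+1}\sum_{k=0}^nh(a_{kn})=\int_0^1h(a_{\lfloor(n+1)\xi\rfloor,n})\,d\xi\ \longrightarrow\ \int_0^1h(\Pi(\xi))\,d\xi .
$$
The map $\Pi$ is the identity on $K$. It equals $p_-$ on $(0,p_-)$ and $p_+$ on $(p_+,1)$. In a gap, it equals $u$ on $(u,\xi_{uv})$ and $v$ on $(\xi_{uv},v)$. So the limit is $\int h\,d\nu$.

The endpoints of the gaps are dense in the Cantor set $K$, and hence $\operatorname{supp}\nu=K$. The counting measures depend only on $A$, while the formula for $\nu$ depends only on $\mu$. As $A$ and $\mu$ were arbitrary, $\nu$ and $K$ depend on neither choice. The reflection $p\mapsto1-p$ preserves the set of least favorable priors, so $K$ is symmetric. The last assertion follows from Theorem 4.2(i). $\square$

**Corollary 5.2.** *Suppose that the true parameter $p\in(0,1)$ is neither a point of $K$ nor one of the points $\xi_{uv}$. Conditionally on $N=n$, every minimax estimate converges in probability to $\Pi(p)\ne p$ as $n\to\infty$. If $E\tau^N<\infty$ for some $\tau>1$, this applies to all $p$ outside a set of Hausdorff dimension zero.*

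*Proof.* Combine Lemma 2.2 with the law of large numbers and Theorem 4.2(i). $\square$

**Remark 5.3.** Let $V_n$ be the value of the game with exactly $n$ tosses. A natural strategy for Player II is to look at $N$ and then use the optimal nodes of [2] for that number of tosses. Its penalty is at most $\sum w_nV_n$. It is consistent, because $V_n\le1/(2\sqrt n)$, so by Corollary 5.2 it is never minimax. In particular, $V<\sum w_nV_n$. This is a counterpart, for absolute error, of the ancillarity paradox in [1] and [8].

## 6. Conclusions and further remarks

Under absolute error, an unbounded random number of tosses changes both optimal strategies. Player I must draw the coin from a law that is singular continuous on $(0,1)$ and lives on a uniquely determined Cantor set (Theorems 2.3, 3.1 and 5.1). Player II must give up consistency (Corollary 5.2). We end with some remarks and open questions.

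- The corner of the loss function is what splits every atom in the proof of Theorem 2.3. For squared error and a Poisson or geometric $N$, the penalty function is analytic near $[0,1]$. In that case, either it is constant or every least favorable prior has finite support.

- We have shown that $K$ is unique, but not that $\mu$ is. Is the least favorable prior unique, and when does it have atoms at 0 and 1?

- Example 4.3 places $\mathcal N(\varepsilon)$ between the first and second powers of $L(\varepsilon)$. The exact order depends on how often nodes belonging to different values of $n$ fall in the same gap. We have not determined it.

- Theorem 3.1 needs only a finite mean, whereas our proof that $K$ itself has length zero uses an exponential moment. Can $K$ have positive length for a heavier tail? Can a density appear when $EN=\infty$?
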